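\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Yn}{Y_{1:n}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\title{Sharp Rates for the Vietoris--Rips Death Time\\ of a Sampled Convex Hypersurface}
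\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The death time of a hole in a Vietoris--Rips filtration is estimated from a sample or, in the divide-and-conquer method of Li and Cisewski-Kehe, from representative points of the sample. For $n$ independent points on a $k$-dimensional convex feature, the available error bound has order $(\log n/n)^{1/k}$. We determine how far this can be improved for smooth convex hypersurfaces of positive curvature, sampled without noise from a density bounded above and below. For the full sample, the logarithm can be removed. The exponent cannot be raised: for every $k$ there is an open set of features on which the error has order at least $n^{-1/k}$, however the representative points are chosen. This is the slowest of a family of rates. When the death time is determined by a single nondegenerate inscribed $(k+1)$-simplex, the full-sample error has exact order $n^{-\gamma(G)}$ in probability, where $\gamma(G)$ is an explicit invariant of the graph $G$ of longest edges of that simplex. Every connected graph on $k+2$ vertices occurs. Round spheres have the exponent $2(k+2)/(k(k+3))$. Finally, under uniform curvature and density bounds, the minimax rate over all estimators is $n^{-2/k}$.
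\end{abstract}

\section{Introduction}\label{sec:intro}

Persistent homology describes a hole in a dataset by two scales, the one at which it forms and the one at which it is filled. For a dense sample from a closed surface, the first scale reflects the spacing of the points. The second, the \textit{death time}, measures the size of the hole and converges to a geometric quantity of the surface. This article concerns the speed of that convergence for the Vietoris--Rips (VR) filtration.

The question comes from the divide-and-conquer (DaC) method of \citet{li2024}. That method splits the data into sub-regions, collects representative points for the pieces of a feature, and recomputes a VR filtration on those points. Three death times are involved: the death time $d_\M$ of the underlying $k$-dimensional convex feature $\M$, the death time $d^0$ of the full sample, and the \textit{naive estimate} $\hat d$ computed from the representative points. Under conditions on the partition and for small $\delta$, Theorem~3.2 and Appendix~E of \citet{li2024} bound the differences among them by $O(\delta)$, outside an event of probability
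\begin{equation}\label{eq:source}
C\delta^{-k}\exp(-cn\delta^k).
\end{equation}
The resulting rate $(\log n/n)^{1/k}$ is the covering radius of the sample. It is also the general rate for persistence diagrams \citep{chazal2015}, which follows from stability \citep{chazal2014}.

There are reasons to expect a faster rate for the death time of a smooth feature. For the \v{C}ech filtration on a submanifold of positive reach, \citet{arnal2024} prove that the large coordinates of the diagram have an error quadratic in the covering radius. Regular polygons rule out such a deterministic statement for the VR filtration, but random samples can do better than regular ones. On the circle, the analysis of uniform samples in \citet[Section~6]{adamaszek2017} corresponds to an error of order $n^{-3/2}$. One might therefore hope that smoothness, convexity and random sampling together always improve the exponent $1/k$.

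We show that they do not, and we identify what determines the exponent. For smooth convex hypersurfaces of positive curvature, and densities bounded above and below, the results are the following.
\begin{enumerate}
\item For $d^0-d_\M$, the factor $\delta^{-k}$ can be deleted from Equation~\eqref{eq:source}. On an open set of features, the remaining bound is attained up to constants in the exponential, and the lower bound holds for all subsets of the sample at once (Theorem~\ref{thm:worst}).
\item The value $d_\M$ is the diameter of certain inscribed simplexes. If all of them have $k+2$ vertices, then the death time of every sufficiently dense finite subset is given exactly by a minimum over $(k+2)$-tuples (Theorem~\ref{thm:exact}).
\item If there is only one such simplex, with $k+2$ vertices and nondegenerate, then the exponent of $d^0-d_\M$ is an explicit invariant of its graph of longest edges. Every connected graph occurs, and the star is the only graph with exponent $1/k$. We also find the exponent of every round sphere (Theorem~\ref{thm:exponent}).
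\item Under uniform curvature and density bounds, the minimax rate for $d_\M$ is $n^{-2/k}$ (Theorem~\ref{thm:minimax}). In the worst case, computing a VR filtration on sample points therefore loses half of the exponent.
\end{enumerate}

Section~\ref{sec:background} fixes the setting and reviews related work. Section~\ref{sec:methodology} gives an example, the general framework and the theorems. Section~\ref{sec:examples} evaluates the exponents, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Background}\label{sec:background}

For $X\subset\R^{k+1}$, the complex $\VR_t(X)$ consists of the finite subsets of $X$ with Euclidean diameter at most $t$. We write its points as formal convex combinations of vertices. The \textit{vertices of a point} are those with positive weight. Homology is taken over any fixed field, and $k\ge1$.

\subsection{Convex Features and Their Death Times}

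A \textit{convex feature} is the boundary $\M$ of a convex body $K\subset\R^{k+1}$ such that $\M$ is smooth and all of its principal curvatures are positive. Its outer unit normal $\nu:\M\to S^k$ is a diffeomorphism. These features satisfy the manifold assumptions of \citet{li2024}, which also allow higher codimension. Two features are \textit{$C^2$-close} if one is the normal graph over the other of a function with small $C^2$ norm.

\begin{assumption}\label{assum:sampling}
The data $\Yn$ are $n$ independent points of a convex feature $\M$. They have a density $\phi$ with respect to surface measure, with $0<c_\phi\le\phi\le C_\phi<\infty$.
\end{assumption}

A set $X\subseteq\M$ is an \textit{$h$-net} if every point of $\M$ is at distance less than $h$ from $X$. Fix $h_0>0$ such that $\ip{\nu(p)}{\nu(q)}>0$ whenever $|p-q|\le 2h_0$. For $h\le h_0$, a \textit{rounding map of precision $h$} is a continuous map $\iota:\M\to\VR_{2h}(X)$ such that all vertices of $\iota(p)$ lie within $h$ of $p$. Every $h$-net has one: take a finite subnet and give $x$ a weight proportional to $(h-|p-x|)_+$. Any two rounding maps are linearly homotopic in $\VR_{2h_0}(X)$. The \textit{death time} of an $h_0$-net is
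\begin{equation}
d(X)=\inf\{t\ge 2h_0:\ \iota_*[\M]=0\text{ in }H_k(\VR_t(X))\},
\end{equation}
where $[\M]$ is the fundamental class. If $X$ is not an $h_0$-net, we regard the feature as not recovered and put $d(X)=\infty$. For $\Yn$ this has probability at most $Ce^{-cn}$.

For dense $X$, the complex $\VR_t(X)$ has the homotopy type of $\M$ over a range of small scales \citep{attali2013}, and $d(X)$ is the right endpoint of the single $H_k$ bar covering that range. The three death times of Section~\ref{sec:intro} are $d_\M=d(\M)$, $d^0=d(\Yn)$ and $\hat d=d(\hat X)$, where $\hat X\subseteq\Yn$ is the set of representative points. A rounding map into a subset is also a rounding map into the larger set, so
\begin{equation}\label{eq:monotone}
d_\M\le d^0\le\hat d .
\end{equation}
A lower bound on $d^0-d_\M$ thus applies to $\hat d-d_\M$ for every partition, merge method and choice of representatives.

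\subsection{Earlier Work on Death Times}

The death time of a fundamental class is twice the filling radius \citep{lim2024}. It is known for spheres \citep{katz1983,adamaszek2018,lim2024} and for ellipses of small eccentricity \citep{adamaszek2019}, and \citet{balitskiy2024} bound it by widths. For subsets of the circle, \citet{adamaszek2017} determine the homotopy types at all scales. The circle cases of Theorems~\ref{thm:exact} and~\ref{thm:exponent}(c) are essentially theirs.

Configurations that are critical for the diameter were studied by \citet{katz1989}. Recently, \citet{memoli2026} proved that the VR filtration of a compact metric space changes only at diameters of stationary configurations, that $k+2$ points suffice in degree $k$, and that on spheres stationarity amounts to an equilibrium stress. We use stresses in the same sense. Their criterion gives no restriction for a finite sample, where every configuration is stationary. Our task is to show that one particular simplex of a finite sample fills the feature.

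A smooth manifold can be estimated in Hausdorff distance at the minimax rate $(\log n/n)^{2/k}$ \citep{kim2015,aamari2018}. By stability, this already gives an estimator of $d_\M$ with that rate. Theorem~\ref{thm:minimax} removes the logarithm and supplies the matching lower bound.

\section{Methodology}\label{sec:methodology}

\subsection{Illustrative example}

We first describe three curves informally. In each case the loop is filled by an inscribed triangle, and we ask when the sample contains a suitable triangle whose diameter is within $\eps$ of the optimum.

On a circle, the first vertex is free and each of the other two must fall in an arc of length about $\eps$. The expected number of triangles is about $n^3\eps^2$, which gives $\eps\approx n^{-3/2}$.

On a slightly rounded equilateral triangle, the optimal triangle joins the midpoints of the sides. Rotating it now has a quadratic cost, so the first vertex is confined to an arc of length about $\sqrt\eps$. The count is $n^3\eps^{5/2}$, which gives $\eps\approx n^{-6/5}$.

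Now round an isosceles triangle whose apex angle slightly exceeds $120^\circ$. The optimal triangle consists of the midpoint $x_0$ of the long side and the feet of the perpendiculars from $x_0$ to the short sides. Moving $x_0$ in either direction increases its distance from one of the short sides at a linear rate, and no motion of the other vertices compensates. A sample point is needed within about $\eps$ of $x_0$, which gives $\eps\approx n^{-1}$.

\subsection{General framework}\label{sec:framework}

Call a finite set $\sigma\subset\M$ \textit{balanced} if $0\in\conv\nu(\sigma)$. For compact $X\subseteq\M$, put
\begin{equation}
\theta(X)=\min\{\diam\sigma:\ \sigma\subseteq X\text{ balanced}\},\qquad \tau=\theta(\M),
\end{equation}
with $\min\emptyset=\infty$. By Carath\'eodory's theorem, sets of at most $k+2$ points suffice, so the minimum is attained. The choice of $h_0$ gives $\tau>2h_0$. In the course of the proofs we check that $d_\M=\tau$.

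A \textit{contact set} is an inclusion-minimal balanced set $\{x_0,\dots,x_j\}$ of diameter $\tau$. It has $1\le j\le k+1$, and it is \textit{full} if $j=k+1$. By Lemma~\ref{lem:stress}, it is the vertex set of a simplex and carries a \textit{stress}, unique up to scale. This is a family of weights $w_{il}=w_{li}\ge0$, vanishing unless $|x_i-x_l|=\tau$, such that
\begin{equation}\label{eq:stress}
\sum_l w_{il}(x_i-x_l)=\lambda_i\,\nu(x_i),\qquad\lambda_i>0,\quad i=0,\dots,j.
\end{equation}

\begin{definition}\label{def:nondeg}
A convex feature is \emph{nondegenerate with graph $G$} if:
\begin{enumerate}
\item it has exactly one contact set $\{x_0,\dots,x_{k+1}\}$, which is full;
\item $G$ is the graph of pairs $il$ with $|x_i-x_l|=\tau$, and $w_{il}>0$ on all of these pairs;
\item for some $c>0$, $\diam\{y_0,\dots,y_{k+1}\}\ge\tau+c\sum_i|y_i-x_i|^2$ whenever each $y_i\in\M$ is close to $x_i$.
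\end{enumerate}
\end{definition}

The graph $G$ is connected, again by Lemma~\ref{lem:stress}. For a nonempty set $S$ of its vertices, let $e(S)$ be the number of edges inside $S$, and let $q(S)$ be the number of components of $G-S$. Define
\begin{equation}\label{eq:gamma}
\chi(S)=e(S)+q(S)-1,\qquad \kappa(G)=\max_{S\ne\emptyset}\frac{\chi(S)}{|S|},\qquad \gamma(G)=\frac{2}{k+\kappa(G)}.
\end{equation}
As we will see, $\chi(S)$ counts the first-order constraints that a nearly optimal simplex imposes on its vertices in $S$.

\subsection{Theoretical Results}

Positive constants $c$ and $C$ depend only on $\M$, $c_\phi$ and $C_\phi$ unless stated otherwise. The first theorem settles the worst case.

\begin{theorem}[Sharp tail bound]\label{thm:worst}
Suppose that Assumption~\ref{assum:sampling} holds.
\begin{itemize}
\item[(a)] For every convex feature, every $n$ and every $0<\delta\le1$,
\[
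\prob(d^0-d_\M>\delta)\le C\exp(-cn\delta^k).
\]
If some contact set has $j+1$ points, then $\delta^k$ may be replaced by $\delta^{(k+j-1)/2}$.
\item[(b)] For every $k$ there is a nonempty $C^2$-open set of convex features, each containing a point $x_0$ such that
\[
d(X)-d_\M\ge c\dist(x_0,X)\quad\text{for every nonempty finite }X\subset\M.
\]
For these features, every $n$ and every $0<\delta\le c$,
\[
\prob\big(d(X)-d_\M>\delta\text{ for all }X\subseteq\Yn\big)\ge\exp(-Cn\delta^k).
\]
\end{itemize}
\end{theorem}

In DaC, a partition boundary can mask the points near it, and \citet{li2024} allow for this with an error linear in the masked width. That dependence is attained if the masked region surrounds $x_0$.

\begin{corollary}[Masking]\label{cor:mask}
In the setting of Theorem~\ref{thm:worst}(b), let $0<\delta\le1$. With probability at least $1-C\exp(-cn\delta^k)$, every $\hat X\subseteq\Yn$ with no point within $\delta$ of $x_0$ satisfies $d(\hat X)-d^0\ge c\delta$.
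\end{corollary}

Errors below the sample spacing cannot be measured by stability. We measure them through the following deterministic identity.

\begin{theorem}[Exact death time]\label{thm:exact}
Let $\M$ be a convex feature all of whose contact sets are full. There is $h>0$ such that $d(X)=\theta(X)$ for every finite $h$-net $X\subset\M$.
\end{theorem}

Write $Z_n=\Theta_P(a_n)$ if $\lim_{A\to\infty}\liminf_{n\to\infty}\prob(a_n/A\le Z_n\le Aa_n)=1$.

\begin{theorem}[Exact exponents]\label{thm:exponent}
Suppose that Assumption~\ref{assum:sampling} holds.
\begin{itemize}
\item[(a)] If $\M$ is nondegenerate with graph $G$, then $d^0-d_\M=\Theta_P(n^{-\gamma(G)})$.
\item[(b)] For every connected graph $G$ on $k+2$ vertices, there is a nonempty $C^2$-open set of convex features that are nondegenerate with graph $G$.
\item[(c)] If $\M$ is a round sphere, then $d^0-d_\M=\Theta_P\big(n^{-2(k+2)/(k(k+3))}\big)$.
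\end{itemize}
\end{theorem}

The last theorem allows arbitrary estimators. For $R>1$, let $\mathcal F_R$ consist of the pairs $(\M,\phi)$ in which $\M$ is a convex feature with principal curvatures in $[1/R,R]$ and $1/R\le\phi\cdot\vol(\M)\le R$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
There are $c,C>0$, depending only on $k$ and $R$, such that for all $n$,
\[
c\,n^{-2/k}\le\inf_{\tilde d}\ \sup_{(\M,\phi)\in\mathcal F_R}\mathbb E\,|\tilde d(\Yn)-d_\M|\le C\,n^{-2/k}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

Table~\ref{tab:exponents} evaluates Equation~\eqref{eq:gamma}. In a tree, counting the edges of the forest $G-S$ gives $\chi(S)=\sum_{i\in S}(\deg i-1)$, so $\kappa$ is the maximum degree minus one. For a proper subset $S$, we have $\chi(S)=|S|-1$ in a cycle and $\chi(S)=\binom{|S|}2$ in a complete graph. In both of these cases the maximum is attained by the whole vertex set.

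\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
 & $\kappa(G)$ & Exponent & $k=1$ & $k=2$\\
\midrule
Star & $k$ & $1/k$ & $1$ & $1/2$\\
Complete graph & $\frac{k(k+3)}{2(k+2)}$ & $\frac{4(k+2)}{k(3k+7)}$ & $6/5$ & $8/13$\\
Path & $1$ & $\frac{2}{k+1}$ & $1$ & $2/3$\\
Cycle & $\frac{k+1}{k+2}$ & $\frac{2(k+2)}{k^2+3k+1}$ & $6/5$ & $8/11$\\
\midrule
Round sphere & & $\frac{2(k+2)}{k(k+3)}$ & $3/2$ & $4/5$\\
Minimax estimator & & $2/k$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\caption{Exponents of the death time error. The first five rows refer to the full-sample VR death time.}
\label{tab:exponents}
\end{table}

Only the star has $\gamma(G)=1/k$. Indeed, if $|S|=1$ then $\chi(S)\le k$, with equality only at the center of a star. If $2\le s=|S|\le k+2$, then $\chi(S)-ks\le\binom s2+k+1-s-ks$. This bound is convex in $s$ and negative at $s=2$ and $s=k+2$.

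The simulations of \citet{li2024} use circles and a round two-sphere. On these shapes the full-sample death time converges polynomially faster than in the worst case.

\section{Discussion and Concluding Remarks}\label{sec:conclusion}

For convex features, the bound $(\log n/n)^{1/k}$ on the full-sample death time error can be improved by its logarithm and, in the worst case, by nothing more. No selection of representative points gives a better rate for $d_\M$, whereas estimators of another kind reach $n^{-2/k}$. For the features in Theorem~\ref{thm:exact}, we also learn exactly when DaC loses nothing relative to the full sample: a sufficiently dense representative set has $\hat d=d^0$ if and only if it retains a $(k+2)$-tuple attaining $\theta(\Yn)$.

The results have several limits. They concern the death time only, not the birth time or the bottleneck distance. The upper bounds are proved for hypersurfaces. Corollary~\ref{cor:mask} gives the cost of masking and does not assert that a given implementation masks those points. When some contact set has fewer than $k+2$ points, Theorem~\ref{thm:worst}(a) gives a rate faster than $n^{-1/k}$, but we do not determine the exact order. Finally, we give no efficient algorithm for the estimator in Theorem~\ref{thm:minimax}.

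\begin{thebibliography}{99}

\bibitem[Aamari and Levrard(2018)]{aamari2018}
E.~Aamari and C.~Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. \emph{Discrete \& Computational Geometry}, 59, 2018.

\bibitem[Adamaszek and Adams(2017)]{adamaszek2017}
M.~Adamaszek and H.~Adams. The Vietoris--Rips complexes of a circle. \emph{Pacific Journal of Mathematics}, 290, 2017.

\bibitem[Adamaszek et~al.(2018)]{adamaszek2018}
M.~Adamaszek, H.~Adams, and F.~Frick. Metric reconstruction via optimal transport. \emph{SIAM Journal on Applied Algebra and Geometry}, 2, 2018.

\bibitem[Adamaszek et~al.(2019)]{adamaszek2019}
M.~Adamaszek, H.~Adams, and S.~Reddy. On Vietoris--Rips complexes of ellipses. \emph{Journal of Topology and Analysis}, 11, 2019.

\bibitem[Arnal et~al.(2024)]{arnal2024}
C.~Arnal, D.~Cohen-Steiner, and V.~Divol. Wasserstein convergence of \v{C}ech persistence diagrams for samplings of submanifolds. arXiv:2406.14919, 2024.

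\bibitem[Attali et~al.(2013)]{attali2013}
D.~Attali, A.~Lieutier, and D.~Salinas. Vietoris--Rips complexes also provide topologically correct reconstructions of sampled shapes. \emph{Computational Geometry}, 46, 2013.

\bibitem[Balitskiy et~al.(2024)]{balitskiy2024}
A.~Balitskiy, B.~Coskunuzer, and F.~M\'emoli. Geometric bounds for persistence. arXiv:2403.13980, 2024.

\bibitem[Bezdek and Connelly(1998)]{bezdek1998}
K.~Bezdek and R.~Connelly. The minimum mean width translation cover for sets of diameter one. \emph{Beitr\"age zur Algebra und Geometrie}, 39, 1998.

\bibitem[Bollob\'as(1981)]{bollobas1981}
B.~Bollob\'as. Threshold functions for small subgraphs. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 90, 1981.

\bibitem[Chazal et~al.(2014)]{chazal2014}
F.~Chazal, V.~de~Silva, and S.~Oudot. Persistence stability for geometric complexes. \emph{Geometriae Dedicata}, 173, 2014.

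\bibitem[Chazal et~al.(2015)]{chazal2015}
F.~Chazal, M.~Glisse, C.~Labru\`ere, and B.~Michel. Convergence rates for persistence diagram estimation in topological data analysis. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Katz(1983)]{katz1983}
M.~Katz. The filling radius of two-point homogeneous spaces. \emph{Journal of Differential Geometry}, 18, 1983.

\bibitem[Katz(1989)]{katz1989}
M.~Katz. Diameter-extremal subsets of spheres. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Kim and Zhou(2015)]{kim2015}
A.~K.~H. Kim and H.~H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. \emph{Electronic Journal of Statistics}, 9, 2015.

\bibitem[Li and Cisewski-Kehe(2024)]{li2024}
C.~Li and J.~Cisewski-Kehe. A divide-and-conquer approach to persistent homology. arXiv:2410.01839, 2024.

\bibitem[Lim et~al.(2024)]{lim2024}
S.~Lim, F.~M\'emoli, and O.~B. Okutan. Vietoris--Rips persistent homology, injective metric spaces, and the filling radius. \emph{Algebraic \& Geometric Topology}, 24, 2024.

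\bibitem[M\'emoli and Wang(2026)]{memoli2026}
F.~M\'emoli and Q.~Wang. Critical diameters and Vietoris--Rips filtrations. arXiv:2609.33009, 2026.

\bibitem[Schneider(2014)]{schneider2014}
R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\newpage
\appendix

\section{Convex Geometry Overview}

Let $h_K(v)=\max_{z\in K}\ip zv$, and let $P$ be the nearest-point map onto $K$, which is $1$-Lipschitz. If $a\notin\inte K$, then $P(a)\in\M$ and $a-P(a)=\dist(a,K)\,\nu(P(a))$. Consequently,
\begin{equation}\label{eq:infinity}
P(x+Av)\to\nu^{-1}(v)\quad\text{as }A\to\infty,
\end{equation}
uniformly over bounded $x$ and unit vectors $v$.

We use Blaschke's rolling theorem \citep[Section~3.2]{schneider2014}. If all principal curvatures are at least $1/R$, then
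\begin{equation}\label{eq:ball}
K\subseteq B(p-R\nu(p),R)\quad\text{for every }p\in\M.
\end{equation}
If they are at most $R$, then $K\supseteq B(p-\nu(p)/R,1/R)$ for every $p\in\M$. Fix $R$ satisfying Equation~\eqref{eq:ball}, so that $\ip{p-q}{\nu(p)}\ge|p-q|^2/(2R)$ for $p,q\in\M$. For $a,b\notin\inte K$, with $p=P(a)$ and $q=P(b)$,
\[
\ip{a-b}{p-q}=|p-q|^2+\dist(a,K)\ip{\nu(p)}{p-q}+\dist(b,K)\ip{\nu(q)}{q-p}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contract}
|P(a)-P(b)|\le|a-b|\Big(1+\frac{\dist(a,K)+\dist(b,K)}{2R}\Big)^{-1}.
\end{equation}

The proof of the next lemma is the usual first step in Jung's theorem. It shows that $K$ is a translation cover, in the sense of \citet{bezdek1998}, for sets of diameter less than $\tau$.

\begin{lemma}\label{lem:cover}
Let $v_i$ be finitely many unit vectors with $\sum_i\lambda_iv_i=0$, where $\lambda_i>0$. If points $a_i\in\R^{k+1}$ satisfy $\sum_i\lambda_i\ip{a_i}{v_i}\ge\sum_i\lambda_ih_K(v_i)$, then $A=\{a_i\}$ has no translate in $\inte K$, and $\diam A\ge\tau$. In particular, a balanced set has no translate in $\inte K$.
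\end{lemma}

\begin{proof}
The sum $\sum_i\lambda_i\ip{a_i}{v_i}$ is translation invariant, which gives the first assertion. Put the origin in $\inte K$, and let $s$ be minimal such that $A+v\subset sK$ for some $v$. Then $s\ge1$. Let $A'=(A+v)/s\subset K$. If $A'\cap\M$ were not balanced, some vector would have negative inner product with all of its normals. A small translation along that vector would move $A'$ into $\inte K$, contradicting minimality. Hence $\diam A\ge s\tau\ge\tau$. For the last assertion, take the $v_i$ to be the normals in a balancing relation and the $a_i$ to be their base points.
\end{proof}

\begin{lemma}[Contact sets]\label{lem:stress}
Let $\{x_0,\dots,x_j\}$ be a contact set, and put $\nu_i=\nu(x_i)$.
\begin{enumerate}
\item Up to scale, the $\nu_i$ satisfy exactly one linear relation $\sum_i\lambda_i\nu_i=0$, and all $\lambda_i>0$. Thus they span a space $L$ of dimension $j$.
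\item The $x_i$ are affinely independent, and their differences span $L$.
\item There is a stress, unique up to scale, and the graph of pairs with $w_{il}>0$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
By minimality there is a relation with all $\lambda_i>0$. Subtracting a suitable multiple of an independent relation would give a nonnegative relation with smaller support. This proves the first statement.

By Lemma~\ref{lem:cover}, the tuple $(x_i)$ minimizes the convex function $\frac12\max_{i,l}|a_i-a_l|^2$ on the half-space $\sum_i\lambda_i\ip{a_i-x_i}{\nu_i}\ge0$. So some subgradient at $(x_i)$ is a nonnegative multiple of $(\lambda_i\nu_i)_i$. The multiple is positive because $(x_i)$ is not an unconstrained minimum. Subgradients of the maximum are convex combinations of the gradients of its active terms, which gives Equation~\eqref{eq:stress}.

Summing Equation~\eqref{eq:stress} over a component of the graph $\{w_{il}>0\}$ shows that the component is balanced. By minimality the graph is connected. Equation~\eqref{eq:stress} also places the $j$-dimensional space $L$ inside the span of the differences $x_i-x_l$, which has dimension at most $j$. This proves the second statement. Finally, any stress satisfies $\sum_i\lambda_i\nu_i=0$, which fixes the $\lambda_i$ up to scale, and affine independence then determines $w$.
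\end{proof}

For a full contact set, $0$ is an interior point of the simplex $\conv\{\nu_i\}$. Therefore every nearby $(k+2)$-tuple in $\M$ is balanced.

\section{General Bounds on the Death Time}

\subsection{Lower bound}

The following lemma adapts the barycenter argument for spheres \citep{adamaszek2018}, with normals in place of positions. Let $\bar\nu$ be the linear extension of $\nu$ to formal convex combinations.

\begin{lemma}\label{lem:lower}
For every compact $X\subseteq\M$, $d(X)\ge\theta(X)$.
\end{lemma}

\begin{proof}
We may assume that $X$ is an $h_0$-net. For $2h_0\le t<\theta(X)$, the map $\bar\nu$ sends $\VR_t(X)$ into $\R^{k+1}\setminus\{0\}$. Since $\ip{\bar\nu(\iota(p))}{\nu(p)}>0$, the map $\bar\nu\circ\iota$ is homotopic there to $\nu$, which has degree $\pm1$. Hence $\iota_*[\M]\ne0$.
\end{proof}

\subsection{Upper bound}

Fix a contact set $\{x_0,\dots,x_j\}$, with $L$ as in Lemma~\ref{lem:stress}, and let $W=L^\perp$. Write $u=u_L+u_W$, and for $0<\delta\le1$ define
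\[
\|u\|=|u_L|+|u_W|^2,\qquad\varrho(p)=\delta+\min_i\|p-x_i\|.
\]
The gauge $\|\cdot\|$ satisfies $\|u+u'\|\le2\|u\|+2\|u'\|$. The next proposition requires fine sampling only near the contact set, which is why the logarithm disappears.

\begin{proposition}\label{prop:upper}
There is $\eta>0$, independent of $\delta$, with the following property. Let $X\subset\M$ be finite, and suppose that
\begin{equation}\label{eq:graded}
\text{for every }p\in\M\text{ there is }y\in X\text{ with }\|y-p\|<\eta\varrho(p).
\end{equation}
Then $d(X)\le\tau+2\delta$.
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $\delta$ or on $\eta\le1$. Let $\iota(p)$ give $y\in X$ a weight proportional to $(\eta\varrho(p)-\|y-p\|)_+$. Since $\varrho\le C$, this is a rounding map of precision $h_0/2$ when $\eta$ is small. We fill the feature by translating the contact set and projecting it back to $\M$.

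For $v\in\R^{k+1}$, put
\[
a_i=x_i+\delta\nu_i+v,\qquad g_i=\dist(a_i,K),\qquad g=\max_ig_i,\qquad\bar g=\min\{g,1\}.
\]
The $\nu_i$ positively span $L$, so $\ip v{\nu_i}\ge c|v_L|$ for some $i$. For this $i$ and $R'=R+\delta$, Equation~\eqref{eq:ball} gives
\begin{equation}\label{eq:g}
g\ge|v+R'\nu_i|-R=\delta+\frac{2R'\ip v{\nu_i}+|v|^2}{|v+R'\nu_i|+R'}\ge\delta+\frac{c\|v\|}{1+|v|}.
\end{equation}
Call $i$ \textit{active} if $g_i>g/2$, and in that case put $p_i=P(a_i)\in\M$. With weights $\alpha_i(v)$ proportional to $(g_i-g/2)_+$ and summing to one, define the continuous map
\[
F(v)=\sum_i\alpha_i(v)\,\iota(p_i).
\]

We claim that $F$ takes values in $\VR_{\tau+2\delta}(X)$. If $g\le1$, then $|v|\le C$, and Equation~\eqref{eq:g} gives $\delta+\|v\|\le Cg$. Also $|p_i-x_i-v|\le\delta+g\le2g$. Hence $\delta+\|p_i-x_i\|\le C\bar g$ for active $i$. This bound is trivial when $g>1$. Since $x_i-x_l\in L$, we obtain, for active $i$ and $l$,
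\begin{equation}\label{eq:near}
\varrho(p_i)\le C\bar g,\qquad|(p_i-p_l)_W|\le C\sqrt{\bar g}.
\end{equation}
As $|a_i-a_l|\le\tau+2\delta$ and $g_i+g_l>g$, Equation~\eqref{eq:contract} gives
\[
|p_i-p_l|^2\le(\tau+2\delta)^2-c\bar g.
\]
Let $y=p_i+u$ and $y'=p_l+u'$ be vertices of $\iota(p_i)$ and $\iota(p_l)$. By Equation~\eqref{eq:near}, $\|u\|,\|u'\|\le C\eta\bar g$. Splitting the inner product into its $L$ and $W$ parts,
\[
|y-y'|^2=|p_i-p_l|^2+2\ip{p_i-p_l}{u-u'}+|u-u'|^2\le(\tau+2\delta)^2-c\bar g+C\sqrt\eta\,\bar g.
\]
The claim follows for small $\eta$.

By Equation~\eqref{eq:infinity}, for large $A$ the map $p\mapsto F(A\nu(p))$ is a rounding map of precision $h_0$. It factors through $\R^{k+1}$, so it is null-homotopic in $\VR_{\tau+2\delta}(X)$.
\end{proof}

By compactness, a finite set satisfying Equation~\eqref{eq:graded} exists for every $\delta$. With Lemma~\ref{lem:lower}, this shows that
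\begin{equation}\label{eq:dtau}
d_\M=\tau.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
Fix $\eta$ from Proposition~\ref{prop:upper}, and put $\beta=(k+j-1)/2\in[1/2,k]$. For $s=\delta,2\delta,4\delta,\dots$, let $\M_s=\{p\in\M:s\le\varrho(p)<2s\}$. This set is empty unless $s\le C$, and it lies in the union of the sets $\{\|p-x_i\|\le2s\}$. The dilation $(u_L,u_W)\mapsto(su_L,\sqrt s\,u_W)$ multiplies the gauge by $s$. So there is $Q_s\subseteq\M_s$ with at most $C$ points such that every $p\in\M_s$ has $\|p-q\|<\eta s/4$ for some $q\in Q_s$. Equation~\eqref{eq:graded} holds if the sample meets all of the cells
\[
\{y\in\M:\|y-q\|<\eta s/4\},\qquad q\in Q_s.
\]

Each cell has volume at least $cs^\beta$. This is clear when $s$ is bounded below, so let $s$ be small and $\|q-x_i\|\le2s$. Near $x_i$, parametrize $\M$ as $x_i+u-f(u)\nu_i$, where $u\in\nu_i^\perp=(L\cap\nu_i^\perp)\oplus W$ and $|\nabla f(u)|\le C|u|$. The parameter of $q$ has length at most $C\sqrt s$. Change it by at most $c's$ in $L\cap\nu_i^\perp$ and by at most $c'\sqrt s$ in $W$. Then $f$ changes by at most $Cc's$, so the point stays in the cell if $c'$ is small. The two subspaces have dimensions $j-1$ and $k+1-j$, and $(j-1)+(k+1-j)/2=\beta$, as required.

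A union bound now gives
\[
\prob(d^0>\tau+2\delta)\le\sum_{m\ge0}C\exp\big(-cn(2^m\delta)^\beta\big)\le C'\exp(-cn\delta^\beta)
\]
when $n\delta^\beta\ge1$. When $n\delta^\beta<1$, the final bound is trivial after enlarging $C'$. Replace $\delta$ by $\delta/2$, and use Equation~\eqref{eq:dtau} and $\delta^\beta\ge\delta^k$.
\end{proof}

\section{The Exact Death Time of a Dense Subset}

We must show that the boundary of a nearly optimal simplex represents the feature, without increasing the scale at all. The first lemma identifies cycles that live strictly below the scale $\tau$.

\begin{lemma}\label{lem:push}
Let $X$ be a finite $h$-net with $h\le h_0$, let $\iota$ be a rounding map of precision $h$, and let $s<\tau$. Let $\Phi:\Sigma\to\VR_s(X)$ be a continuous map from a $k$-sphere such that $\bar\nu\circ\Phi:\Sigma\to\R^{k+1}\setminus\{0\}$ has degree $\pm1$. Then $\Phi_*[\Sigma]=\pm\iota_*[\M]$ in $H_k(\VR_{s+2h}(X))$.
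\end{lemma}

\begin{proof}
No simplex $\sigma$ of $\VR_s(X)$ is balanced, so there is $v_\sigma$ with $\ip{v_\sigma}{\nu(x)}>0$ for all $x\in\sigma$. For a point $\zeta$ with weights $\zeta_x$, let $\zeta'$ have weights proportional to $(\zeta_x-\frac12\max_y\zeta_y)_+$. The map $\zeta\mapsto\zeta'$ is linearly homotopic to the identity. The open sets
\[
O_\sigma=\{\zeta:\ \zeta_x<\tfrac12\max\nolimits_y\zeta_y\text{ for all }x\notin\sigma\}
\]
cover $\VR_s(X)$. If $\zeta\in O_\sigma$, all vertices of $\zeta'$ lie in $\sigma$. Averaging the $v_\sigma$ with a subordinate partition of unity and normalizing gives a continuous map $V:\VR_s(X)\to S^k$ with
\[
\ip{V(\zeta)}{\nu(x)}>0\quad\text{for every vertex }x\text{ of }\zeta'.
\]
In particular, $V$ is homotopic to $\bar\nu$ in $\R^{k+1}\setminus\{0\}$, and $x+AV(\zeta)\notin\inte K$ for these vertices and all $A\ge0$. Put
\[
H(\zeta,A)=\sum_x\zeta'_x\,\iota\big(P(x+AV(\zeta))\big).
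\]
Since $P$ is $1$-Lipschitz, $H$ takes values in $\VR_{s+2h}(X)$. There, $H(\cdot,0)$ is linearly homotopic to the inclusion. By Equation~\eqref{eq:infinity}, $H$ extends continuously to $A=\infty$, with value $\iota\circ\nu^{-1}\circ V$. So $\Phi$ is homotopic to $\iota\circ(\nu^{-1}\circ V\circ\Phi)$, and the map in parentheses has degree $\pm1$.
\end{proof}

\begin{proposition}\label{prop:kill}
Let $\{x_0,\dots,x_{k+1}\}$ be a full contact set. There is $\rho>0$ such that, if $X$ is a finite $\rho$-net and $y_i\in X$ satisfy $|y_i-x_i|<\rho$, then $d(X)\le\diam\{y_0,\dots,y_{k+1}\}$.
\end{proposition}

\begin{proof}
Let $D=\diam\{y_i\}$. For small $\rho$ the set $\{y_i\}$ is balanced, so $D\ge\tau$. Let $G$ be the connected graph of pairs with $w_{il}>0$. We deform the boundary of the simplex $\{y_i\}$, inside $\VR_D(X)$, to a cycle at a scale below $\tau$. A vertex can shorten all of its edges except one edge of $G$. It can therefore move once the neighbor along that edge is absent or has already moved much farther.

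\textit{Step 1: directions.} For fixed $i$, the vectors $x_i-x_l$ with $l\ne i$ form a basis of $\R^{k+1}$. For each neighbor $p$ of $i$, define $\xi_{ip}$ by
\[
\ip{\xi_{ip}}{x_i-x_l}=-1\quad(l\ne i,p),\qquad\sum_lw_{il}\ip{\xi_{ip}}{x_i-x_l}=0.
\]
This is possible because $w_{ip}>0$. By Equation~\eqref{eq:stress}, $\xi_{ip}$ is tangent to $\M$ at $x_i$.

\textit{Step 2: order of the moves.} Let $\Sigma$ be the boundary of the standard simplex with coordinates $z_0,\dots,z_{k+1}$. With $\dist_G$ the graph distance, put
\[
f_i(z)=\min_p\big\{(k+2)^2z_p+\dist_G(i,p)\big\},\qquad z\in\Sigma.
\]
Some $z_p$ vanishes, so $0\le f_i\le k+1$. The numbers $(k+2)^2z_i-f_i(z)$ are nonnegative, vanish when $z_i=0$, and are positive when $z_i$ is a largest coordinate. Normalize them to weights $\alpha_i(z)$ with sum one. The map $\alpha:\Sigma\to\Sigma$ preserves faces, so it is homotopic to the identity.

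If $\alpha_i(z)>0$, the minimum defining $f_i$ is attained away from $i$. Hence some neighbor $p$ of $i$ has $f_p\le f_i-1$. Let $\xi_i(z)$ be the average of the $\xi_{ip}$ over the neighbors $p$ of $i$, with weights proportional to $(f_i-f_p-\frac12)_+$. It is continuous on $\{\alpha_i>0\}$, and
\begin{equation}\label{eq:xi}
\ip{\xi_i(z)}{x_i-x_l}=-1\quad\text{whenever }l\ne i\text{ and }f_l\ge f_i-\tfrac12.
\end{equation}

\textit{Step 3: the homotopy.} We will choose small positive constants $\eta$, $r$ and $\rho$, in this order. Let $\iota$ be a rounding map of precision $\rho$. For $0\le t\le k+2$, put
\[
r_i=r\eta^{f_i},\qquad q_i=P(x_i+r_i\xi_i)=x_i+r_i\xi_i+O(r_i^2),\qquad\beta_i=\min\{1,2(t-f_i)_+\},
\]
and define the continuous map
\[
H(z,t)=\sum_i\alpha_i(z)\big[(1-\beta_i)\,y_i+\beta_i\,\iota(q_i)\big].
\]
A vertex contributed by the $i$th term has the form $x_i+a_i\xi_i+O(a_i^2+\rho)$, where $a_i=0$ for $y_i$ and $a_i=r_i$ for a vertex of $\iota(q_i)$. The implied constants do not depend on $\eta$, $r$ or $\rho$. Define $s<\tau$ by $s^2=\tau^2-r\eta^{k+1}$. Two vertices from the same term are within $C(r+\rho)\le s$ of each other.

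Consider vertices from terms $i\ne l$, labeled so that $f_l\le f_i$. If $a_i=a_l=0$, their distance is at most $D$. Otherwise $a=\max\{a_i,a_l\}$ lies in $[r\eta^{k+1},r]$. Equation~\eqref{eq:xi} gives $\ip{\xi_l}{x_l-x_i}=-1$, so their squared distance is at most
\[
\tau^2+2a_i\ip{\xi_i}{x_i-x_l}-2a_l+C(a^2+\rho).
\]
If $a_i=0$ or $f_l\ge f_i-\frac12$, the two linear terms sum to $-2(a_i+a_l)\le-2a$. In the remaining case $\beta_i>0$, so $t>f_i>f_l+\frac12$ and $\beta_l=1$. Then $a=a_l=r_l$ and $a_i\le\sqrt\eta\,a$, and for small $\eta$ the linear terms sum to at most $-\frac32a$. Choose $r$ and then $\rho$ so that $Cr\le\frac14$ and $C\rho\le\frac14r\eta^{k+1}$. The squared distance is then at most $\tau^2-a\le s^2$.

\textit{Step 4: conclusion.} By Step 3, $H$ takes values in $\VR_D(X)$, and $\Phi=H(\cdot,k+2)$ takes values in $\VR_s(X)$. The map $H(\cdot,0)$ lies in the simplex $\{y_i\}$, so $\Phi$ is null-homotopic in $\VR_D(X)$. On the other hand, $\bar\nu\circ\Phi$ is within $C(r+\rho)$ of $z\mapsto\sum_i\alpha_i(z)\nu_i$, a map of degree $\pm1$ to the boundary of $\conv\{\nu_i\}$. So $\bar\nu\circ\Phi$ has degree $\pm1$. Decrease $\rho$ so that $\rho\le h_0$ and $s+2\rho\le\tau$. Lemma~\ref{lem:push} shows that $\iota_*[\M]=0$ in $H_k(\VR_D(X))$.
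\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If the theorem fails, Lemma~\ref{lem:lower} gives finite $h_m$-nets $X_m$ with $h_m\to0$ and $d(X_m)>\theta(X_m)$. Approximating a full contact set shows that $\theta(X_m)\le\tau+2h_m$ for large $m$. Choose balanced $(k+2)$-tuples in $X_m$ of diameter $\theta(X_m)$, allowing repeated entries. Along a subsequence they converge to a balanced tuple of diameter $\tau$. The limit contains a contact set. That set is full, so it is the whole tuple. Proposition~\ref{prop:kill} now gives $d(X_m)\le\theta(X_m)$ far along the subsequence, a contradiction.
\end{proof}

\section{Convergence Exponents}\label{app:exponents}

The sample is an $h$-net with probability tending to one for each fixed $h$. By Theorem~\ref{thm:exact} and Equation~\eqref{eq:dtau}, when all contact sets are full it suffices to find the order of $\theta(\Yn)-\tau$.

\subsection{Counting tuples}

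The next lemma follows the threshold argument for subgraphs of a random graph \citep{bollobas1981}. Let $I=\{0,\dots,k+1\}$, and let $\pi_S$ denote projection onto the coordinates in $S\subseteq I$.

\begin{lemma}\label{lem:count}
Let $B_\eps\subseteq\M^{I}$ be Borel sets, and let $b_S\ge0$ for nonempty $S\subseteq I$, with $b_I>0$. Suppose that, for all small $\eps$ and all such $S$,
\[
\vol(B_\eps)\ge c\eps^{b_I},\qquad\vol(\pi_SB_\eps)\le C\eps^{b_S},
\]
and that for $S\ne I$ every fiber of $\pi_S$ in $B_\eps$ has volume at most $C\eps^{b_I-b_S}$. Suppose also that, for small $\eps$, $\theta(\Yn)\le\tau+\eps$ holds exactly when some tuple of distinct sample points lies in $B_\eps$. Then
\[
\theta(\Yn)-\tau=\Theta_P(n^{-\gamma}),\qquad\gamma=\min_{S:\,b_S>0}|S|/b_S.
\]
\end{lemma}

\begin{proof}
Let $N$ count the ordered tuples of distinct sample points in $B_\eps$, and put $m_S=n^{|S|}\eps^{b_S}$. Counting tuples in $\pi_SB_\eps$ gives $\prob(N>0)\le C\min_Sm_S$.

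We have $\mathbb EN\ge cn^{k+2}\vol(B_\eps)$. Only pairs of tuples with a common index contribute to the variance. For such a pair, let $S$ be the set of positions in the second tuple occupied by indices from the first. There are at most $Cn^{2(k+2)-|S|}$ pairs with a given $S$. Each lies in $B_\eps\times B_\eps$ with probability at most $C\vol(B_\eps)\eps^{b_I-b_S}$. Chebyshev's inequality gives $\prob(N=0)\le C\sum_Sm_S^{-1}$.

Take $\eps=An^{-\gamma}$. Then $m_S=A^{b_S}n^{|S|-\gamma b_S}$. The power of $n$ is always nonnegative, is positive when $b_S=0$, and vanishes for some $S$ with $b_S>0$. Letting $n\to\infty$, and then $A\to0$ or $A\to\infty$, proves the lemma.
\end{proof}

\subsection{Nondegenerate features}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(a)]
Let $B_\eps$ be the set of tuples $(y_i)$ of diameter at most $\tau+\eps$ with each $y_i$ in a fixed small neighborhood of $x_i$. These tuples are balanced. Conversely, for small $\eps$, every balanced set of at most $k+2$ points and diameter at most $\tau+\eps$ can be ordered to lie in $B_\eps$. This follows from compactness and the uniqueness of the contact set.

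Let $u_i$ be the projection of $y_i-x_i$ onto $T_i=\nu_i^\perp$, and use $u=(u_i)\in\bigoplus_iT_i$ as coordinates. For each edge $il$ of $G$,
\[
|y_i-y_l|^2=\tau^2+2\Lambda_{il}(u)+O(|u|^2),\qquad\Lambda_{il}(u)=\ip{x_i-x_l}{u_i-u_l}.
\]
The other distances stay below $\tau$. On $B_\eps$, Definition~\ref{def:nondeg} gives $|u|^2\le C\eps$, and hence $\Lambda_{il}(u)\le C\eps$. Equation~\eqref{eq:stress} gives $\sum_{il\in G}w_{il}\Lambda_{il}=0$ with positive weights, so $|\Lambda_{il}(u)|\le C\eps$. If $U$ is the common kernel of the $\Lambda_{il}$, it follows that
\begin{equation}\label{eq:sandwich}
Z_{c\eps}\subseteq B_\eps\subseteq Z_{C\eps},\qquad Z_\eps=\{u:\ |u|\le\sqrt\eps,\ \dist(u,U)\le\eps\}.
\end{equation}

We claim that $\pi_SU$ has codimension $\chi(S)$ in $\bigoplus_{i\in S}T_i$. This codimension is the dimension of the space of forms
\[
\sum_{il\in G}a_{il}\Lambda_{il}(u)=\sum_i\Big\langle u_i,\sum_{l:\,il\in G}a_{il}(x_i-x_l)\Big\rangle
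\]
that depend only on the $u_i$ with $i\in S$. Such a form is independent of $u_i$ exactly when $\sum_la_{il}(x_i-x_l)$ is a multiple of $\nu_i$. By Equation~\eqref{eq:stress} and affine independence, this means that $a_{il}/w_{il}$ takes one value on all edges at $i$. Imposing this for every $i\notin S$ leaves one free parameter for each edge inside $S$, and one for each component of $G-S$. So the coefficient vectors $a$ form a space of dimension $e(S)+q(S)$. The same argument with $S=\emptyset$ shows that only the multiples of $w$ give the zero form. The claim follows.

A set of the form $Z_\eps$, built from a fixed subspace of codimension $\chi$ in $\R^m$, has volume comparable to $\eps^{(m+\chi)/2}$. Put $b_S=(k|S|+\chi(S))/2$. Then $\vol(Z_\eps)$ is comparable to $\eps^{b_I}$. The projection $\pi_SZ_\eps$ lies in the corresponding set for $\pi_SU$, so its volume is at most $C\eps^{b_S}$.

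If $u$ is the difference of two points of $Z_\eps$ in one fiber of $\pi_S$, then $u\in\ker\pi_S$, $|u|\le2\sqrt\eps$ and $\dist(u,U)\le2\eps$. Hence $\dist(u,U\cap\ker\pi_S)\le C\eps$. By rank--nullity, $U\cap\ker\pi_S$ has codimension $\chi(I)-\chi(S)$ in $\ker\pi_S$. So every fiber has volume at most $C\eps^{b_I-b_S}$. Lemma~\ref{lem:count} applies, and $\min_S|S|/b_S=\gamma(G)$.
\end{proof}

\subsection{Round spheres}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(c)]
We may take $\M=S^k$, so that $\nu(y)=y$. Let $(y_i)_{i\in I}$ have diameter $D$ and satisfy $\sum_i\lambda_iy_i=0$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Then $\sum_{i,l}\lambda_i\lambda_l|y_i-y_l|^2=2$, which can be rewritten as
\[
\sum_{i\ne l}\lambda_i\lambda_l\big(D^2-|y_i-y_l|^2\big)+D^2\sum_i\Big(\lambda_i-\frac1{k+2}\Big)^2=\frac{k+1}{k+2}D^2-2.
\]
As in Jung's theorem, $\tau^2=2(k+2)/(k+1)$, and the contact sets are the regular inscribed $(k+1)$-simplexes. All of them are full.

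Let $B_\eps$ be the set of balanced tuples with $D\le\tau+\eps$. For small $\eps$, the identity bounds every $\lambda_i$ below, and therefore
\[
\ip{y_i}{y_l}=-\tfrac1{k+1}+O(\eps)\qquad(i\ne l).
\]
Suppose that $s$ entries of a tuple in $B_\eps$ are given, where $1\le s\le k+1$, and select $m=\min\{s,k\}$ of them. The projection of any further entry onto their span is determined up to $O(\eps)$. Its length is bounded away from $1$, because any $k+1$ vertices of the regular simplex are linearly independent. So that entry is confined to a subset of $S^k$ of volume at most $C\eps^m$.

Choosing the entries one at a time gives the projection and fiber bounds of Lemma~\ref{lem:count}, with
\[
b_S=\binom{|S|}2\quad(S\ne I),\qquad b_I=\sum_{s=1}^{k+1}\min\{s,k\}=\frac{k(k+3)}2.
\]
The set $B_\eps$ contains a $c\eps$-neighborhood of the manifold of regular tuples. That manifold has codimension $k(k+2)-k(k+1)/2=b_I$, so $\vol(B_\eps)\ge c\eps^{b_I}$. For $2\le|S|\le k+1$, we have $|S|/b_S\ge2/k>(k+2)/b_I$. Thus $\gamma=(k+2)/b_I$.
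\end{proof}

\section{Features with a Prescribed Graph}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(b)]
\textit{Step 1: a polyhedral model.} Perturb a regular simplex to a simplex $\sigma=\{x_0,\dots,x_{k+1}\}$ in which the edges of $G$ have length $1$ and all other edges are slightly shorter. This is possible because a Gram matrix stays positive definite under small perturbations. We may assume that all triangular faces are acute. Define unit vectors $\nu_i$ and numbers $\lambda_i>0$ by
\[
\lambda_i\nu_i=\sum_{l:\,il\in G}(x_i-x_l).
\]
Then $\sum_i\lambda_i\nu_i=0$. If $v$ is orthogonal to all $\nu_i$, then $i\mapsto\ip v{x_i}$ is harmonic on the connected graph $G$. It is therefore constant, and $v=0$. So the $\nu_i$ span $\R^{k+1}$, and any $k+1$ of them are independent. The set
\[
T=\{y:\ \ip{y-x_i}{\nu_i}\le0\text{ for all }i\}
\]
is a simplex, and acuteness gives $\ip{x_l-x_i}{\nu_i}<0$ for $l\ne i$. If $G$ has $m$ edges, then for any points $y_i=x_i+u_i$,
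\begin{equation}\label{eq:energy}
E(y):=\sum_{il\in G}|y_i-y_l|^2=m+2\sum_i\lambda_i\ip{u_i}{\nu_i}+\sum_{il\in G}|u_i-u_l|^2.
\end{equation}
Since $G$ is connected and the $\nu_i$ span,
\begin{equation}\label{eq:definite}
\sum_{il\in G}|u_i-u_l|^2+\sum_i\ip{u_i}{\nu_i}^2\ge c|u|^2.
\end{equation}

We claim that every finite $A\subset T$ with $\diam A\le1$ and no translate in $\inte T$ contains $\sigma$. Such a set meets every facet of $T$. Otherwise, since the normals of the remaining facets are independent, a small translation would move it into $\inte T$. Choose $y_i\in A$ on the $i$th facet. Then $\ip{u_i}{\nu_i}=0$ and $E(y)\le m$, so Equations~\eqref{eq:energy} and~\eqref{eq:definite} give $u=0$.

\textit{Step 2: smoothing.} Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,-1]$, $\psi'>0$ on $(-1,\infty)$ and $\psi(0)=1$. For small $\eta>0$, put
\[
g_i(y)=\ip{y-x_i}{\nu_i}+\eta|y-x_i|^2,\qquad\Psi=\sum_i\psi(g_i/\eta),\qquad K_\eta=\{\Psi\le1\}.
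\]
Then $K_\eta\subseteq T$, and $\Psi$ vanishes on any given compact subset of $\inte T$ once $\eta$ is small. The function $\Psi$ is convex with minimum $0$, so $1$ is a regular value. Its Hessian is at least $2\sum_i\psi'(g_i/\eta)$ times the identity, which is positive where $\Psi=1$. So $\M_\eta=\partial K_\eta$ is a convex feature.

On a neighborhood of $x_i$ that does not depend on $\eta$, we have $g_l<-\eta$ for all $l\ne i$ and all small $\eta$. There, $\M_\eta$ is given by $\ip{u_i}{\nu_i}=-\eta|u_i|^2$. In particular, $x_i\in\M_\eta$ has normal $\nu_i$, and $\sigma$ is balanced. For points $y_i\in\M_\eta$ in these neighborhoods and small $\eta$, Equations~\eqref{eq:energy} and~\eqref{eq:definite} give
\begin{equation}\label{eq:growth}
m\,(\diam\{y_i\})^2\ge E(y)\ge m+(c-C\eta)|u|^2\ge m+\tfrac c2|u|^2.
\end{equation}

Every contact set of $\M_\eta$ has at most $k+2$ points and diameter at most $1$. By Lemma~\ref{lem:cover}, it has no translate in $\inte K_\eta$. Any limit of such sets as $\eta\to0$ has no translate in $\inte T$, so it equals $\sigma$ by Step 1. Hence, for small $\eta$, every contact set has one point in each of the above neighborhoods, and Equation~\eqref{eq:growth} forces it to be $\sigma$. Fix such an $\eta$. The feature $\M=\M_\eta$ has $\tau=1$ and stress $w=1$ on $G$. By Equation~\eqref{eq:growth}, it is nondegenerate with graph $G$.

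\textit{Step 3: openness.} Let $\M'$ tend to $\M$ in $C^2$. Tuples of $\M'$ near $\sigma$ are balanced, so $\theta(\M')\le1+o(1)$. By compactness, every contact set of $\M'$ is close to $\sigma$, and hence full. Let $\sigma'$ be one of them. Its stress $w'$ is determined continuously by its points and normals, so after scaling it is close to $w$. Thus $w'>0$ on $G$, and all edges of $G$ have length $\diam\sigma'$. The other edges are strictly shorter.

By Equation~\eqref{eq:stress}, $\sigma'$ is a critical point of $E'(y)=\sum_{il\in G}w'_{il}|y_i-y_l|^2$ on $(\M')^{k+2}$. In normal graph coordinates, $E'$ is $C^2$-close to $E$. The Hessian of $E$ at $\sigma$ is positive definite by Equation~\eqref{eq:growth}. Hence $E'(y)\ge E'(\sigma')+c|y-\sigma'|^2$ on a fixed neighborhood of $\sigma$. Dividing by $\sum_{il\in G}w'_{il}$ gives the third condition of Definition~\ref{def:nondeg}, and shows that $\sigma'$ is the only contact set.
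\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b) and Corollary~\ref{cor:mask}]
Take the open set just constructed, with $G$ the star centered at vertex $0$. For $S=\{0\}$ we have $\chi(S)=k$, so $\pi_SU=\{0\}$ in the notation of Appendix~\ref{app:exponents}. By Equation~\eqref{eq:sandwich}, for small $\eps$ the inequality $\theta(X)\le\tau+\eps$ forces $\dist(x_0,X)\le C\eps$. Since $\M$ is bounded, it follows that $\theta(X)-\tau\ge c\dist(x_0,X)$ for every nonempty finite $X$. Lemma~\ref{lem:lower} and Equation~\eqref{eq:dtau} give the first assertion.

For small $\delta$, the sample misses the ball of radius $2\delta/c$ about $x_0$ with probability at least $(1-C\delta^k)^n\ge\exp(-2Cn\delta^k)$. This gives the second assertion.

For the corollary, assume $c\le1$. We have $d(\hat X)-d_\M\ge c\delta$, while Theorem~\ref{thm:worst}(a) gives $d^0-d_\M\le c\delta/2$ with the stated probability.
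\end{proof}

\section{The Minimax Rate}

Constants in this section depend only on $k$ and $R$. The two subsections together prove Theorem~\ref{thm:minimax}.

\subsection{Upper bound}

Let $\tilde d$ be the supremum of $d_{\M'}$ over all convex features $\M'\supset\Yn$ with principal curvatures in $[1/R,R]$. Its strict superlevel sets are projections of Borel sets, so it is universally measurable. By Equations~\eqref{eq:ball} and~\eqref{eq:dtau}, $d_\M\le\tilde d\le2R$. The rolling balls give the following standard bounds, uniformly over $\mathcal F_R$, for $p,q\in\M$ and $r\le1$:
\[
|\ip{p-q}{\nu(p)}|\le C|p-q|^2,\qquad|\nu(p)-\nu(q)|\le C|p-q|,\qquad\int_{\M\cap B(p,r)}\phi\ge cr^k.
\]

Fix a contact set $\{x_i\}$ of $\M$. For $r$ below a small constant, consider the event that, for every $i$:
\begin{itemize}
\item each point of $\M\cap B(x_i,2r)$ is within $r/4$ of a sample point;
\item some sample point $y^*$ has $\ip{x_i-y^*}{\nu_i}\ge1/R$.
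\end{itemize}
The width of $K$ is at least $2/R$, so the event holds if the sample meets each of a bounded number of balls of radius $r/8$ centered on $\M$. Its probability is at least $1-C\exp(-cnr^k)$.

On this event, let $\M'=\partial K'$ be any feature in the supremum, and fix $i$. Take a sample point $y$ within $r$ of $x_i$. Write the normal of $\M'$ at $y$ as $\nu'=a\nu(y)+be$, where $b\ge0$ and $e$ is a unit tangent vector of $\M$ at $y$. The point $P(y+re)$ lies in $B(x_i,2r)$ and is within $Cr^2$ of $y+re$. So there is a sample point $y'$ with $|y'-y-re|\le r/2$. Since $y'\in K'$,
\[
0\ge\ip{y'-y}{\nu'}\ge br/2-Cr^2.
\]
Thus $b\le Cr$, and $\nu'$ is within $Cr$ of $\nu_i$ or of $-\nu_i$. The second case is excluded by $\ip{y^*-y}{\nu'}\le0$. Equation~\eqref{eq:ball}, applied to $K'$ at $y$, gives
\[
h_{K'}(\nu_i)\le\ip y{\nu_i}+R\big(1-\ip{\nu'}{\nu_i}\big)\le\ip{x_i}{\nu_i}+Cr^2.
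\]
Apply Lemma~\ref{lem:cover} to $K'$ and the points $x_i+Cr^2\nu_i$. With Equation~\eqref{eq:dtau}, this gives $d_{\M'}\le d_\M+2Cr^2$. Hence
\[
\prob(\tilde d-d_\M>2Cr^2)\le C\exp(-cnr^k)
\]
for all small $r$. Integrating this bound, and using $\tilde d\le2R$ for the remaining range, yields $\mathbb E|\tilde d-d_\M|\le Cn^{-2/k}$. \qed

\subsection{Lower bound}

We use Le Cam's two-point method \citep[Chapter~2]{tsybakov2009}: if two sample laws have total variation distance at most $1/2$ and their parameters differ by $\Delta$, then every estimator has expected error at least $\Delta/8$ under one of them.

Let $\M_0=S^k$ with the uniform law, and let $z_0,\dots,z_{k+1}$ be a regular inscribed simplex. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $0<\rho\le1$ and $0<a\le1/8$, let $\M_1=\partial K_1$ be the image of $S^k$ under
\[
u\mapsto\big(1-a\rho^2\psi(|u-z_0|^2/\rho^2)\big)u,
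\]
equipped with the image of the uniform law. The perturbation has $C^2$ norm $O(a)$, uniformly in $\rho$. Since $R>1$, both models lie in $\mathcal F_R$ for a small fixed $a$.

If $|u-z_0|\le\rho/2$, the image of $u$ has length $1-a\rho^2$. Otherwise $\ip u{z_0}\le1-\rho^2/8$. So $h_{K_1}(z_0)\le1-a\rho^2$, while $h_{K_1}(z_i)\le1$ for all $i$. Apply Lemma~\ref{lem:cover} to $K_1$ with $v_i=z_i$, equal weights, and $a_i=(1-a\rho^2/(k+2))z_i$. This gives
\[
d_{\M_1}\le\Big(1-\frac{a\rho^2}{k+2}\Big)d_{\M_0}.
\]
The two sampling laws can be coupled to agree outside a cap of probability at most $C\rho^k$. The laws of $\Yn$ are therefore within $Cn\rho^k$ in total variation. Taking $\rho=cn^{-1/k}$ with $c$ small makes this at most $1/2$, and the two death times then differ by at least a constant multiple of $n^{-2/k}$. \qed

\end{document}
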